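\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,paralist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cone}{\mathcal{K}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Convergence of the Physarum Dynamics under Changing Light}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slime mold Physarum polycephalum avoids light. In the standard model, the capacity of an edge $e$ of length $c_e$ follows $\dot x_e=|q_e|-a_ex_e$, where $q$ is an electrical flow and the decay rate $a_e$ increases with the illumination. For constant light, the dynamics is known to converge to the source-sink path of least risk $\sum_e c_ea_e$. We ask whether it finds the path of least \emph{average} risk when the light changes with time.

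The answer is decided by one forbidden subgraph. Join source and sink by an extra edge. If no subdivision of $K_{3,3}$ contains this edge, the dynamics converges to the path of least average risk for every illumination and every start, and we determine the exact rate. This covers all planar networks with source and sink on a common face. Every other network has edge lengths and a periodic illumination for which no solution converges to any path. We also show that the cone spanned by the minimal cuts determines, up to its boundary, the average risks for which a whole network can stay alive. On $n$ nodes, the best path can die while all surviving paths are worse by a factor $\Theta(n)$.
\end{abstract}

\section{Introduction}

The Physarum model describes the tubes of a slime mold as an electrical network whose conductances adapt to the current~\cite{TKN}. Light enters the model as a decay rate~\cite{NIU}. This paper studies the model when the light is not constant.

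A \emph{network} is a connected undirected graph $G$ with $n$ nodes, two terminals $s_0$ and $s_1$, and edge lengths $c_e>0$. Parallel edges are allowed, and we identify subgraphs with their edge sets. Unless other ends are named, a \emph{path} is a simple path from $s_0$ to $s_1$. The capacities $x_e(t)$ start from a vector $x(0)>0$ and follow
\begin{equation}\label{dyn}
\dot x_e=|q_e|-a_e(t)\,x_e ,
\end{equation}
where $q$ is the unit electrical flow from $s_0$ to $s_1$ for the resistances $c_e/x_e$. An \emph{illumination} is a family of measurable functions $a_e(t)$ with values in some interval $[a_{\min},a_{\max}]\subset(0,\infty)$ such that the means
\[
\bar a_e=\lim_{T\to\infty}\frac1T\int_0^Ta_e(t)\,dt
\]
exist. The means exist for periodic light, and almost surely for stationary random light. The \emph{risk} of an edge is $w_e=c_e\bar a_e$. For an edge set $P$ we write $w(P)=\sum_{e\in P}w_e$, and similarly $c(P)$. A \emph{safest path} is a path of minimum risk, and $w^*$ denotes its risk. A solution \emph{converges to the path $P$} if $x_e(t)\to0$ for all $e\notin P$.

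\begin{theorem}[\cite{KKM}, Theorem 2 and Section 2.3]\label{known}
Assume that the $a_e$ are constant and that distinct paths have distinct risks. Then every solution of \eqref{dyn} converges to the safest path.
\end{theorem}

Does this remain true when the light changes? Let $G^+$ be $G$ together with a new edge $e_0=s_0s_1$. We call $G$ \emph{twisted} if $G^+$ contains a subdivision of $K_{3,3}$ that uses $e_0$, and \emph{untwisted} otherwise. In Section~\ref{sec:pos}, we prove:

\begin{theorem}\label{pos}
Let $G$ be untwisted, and consider any illumination with a unique safest path $P^*\ne G$. Then:
\begin{compactenum}[(a)]
\item Every solution of \eqref{dyn} converges to $P^*$.
\item Every solution satisfies $\lim_{t\to\infty}\frac1t\ln\max_{e\notin P^*}x_e(t)=-\gamma$, where
\[
\gamma=\min\left\{\min_{e\notin P^*}\bar a_e,\ \min_{P\neq P^*}\frac{w(P)-w^*}{c(P\setminus P^*)}\right\}>0 .
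\]
\end{compactenum}
\end{theorem}

Thus only the means matter, however large or slow the fluctuations are. In Section~\ref{sec:neg}, we show that this fails on every other graph, and from every start:

\begin{theorem}\label{neg}
Let $G$ be twisted. There are edge lengths and a periodic illumination with a unique safest path such that no solution of \eqref{dyn} converges to a path.
\end{theorem}

If $G$ is planar with both terminals on one face, then $G^+$ is planar and $G$ is untwisted. A planar mesh with food at two corners of a plate, as in the experiment of~\cite{NIU}, is of this kind. Planarity of $G$ alone is not enough. The smallest twisted network, $K_{3,3}$ minus an edge, is a four-cycle with one terminal inside it and the other outside.

What can remain if it is not a path? Let $H$ be a connected subgraph containing both terminals. We say that $H$ \emph{survives} if $\liminf_t x_e(t)>0$ for $e\in H$ and $x_e(t)\to0$ for $e\notin H$. A \emph{bond} of $H$ is an inclusion-minimal set of edges that separates the terminals in $H$. Equivalently, it is an $s_0$-$s_1$ cut of $H$ with two connected sides. Let $\cone(H)\subseteq\R^H$ be the cone generated by the incidence vectors $\one_B$ of the bonds. In Section~\ref{sec:surv}, we prove:

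\begin{theorem}\label{surv}
Let the network $G$ and the vector $w>0$ be arbitrary.
\begin{compactenum}[(a)]
\item If $H$ survives in some solution for an illumination with risks $w$, then $w|_H\in\cone(H)$.
\item Let $w|_H$ be an interior point of $\cone(H)$, that is, the bonds of $H$ span $\R^H$ and $w|_H=\sum_By_B\one_B$ with all $y_B>0$. Assume $w_e>\sum_By_B$ for all $e\notin H$. Then there are a periodic illumination with risks $w$ and a periodic solution $x^\circ>0$ of the dynamics on $H$ with the following property: every solution on $G$ that starts close enough to $(x^\circ(0),0)$ approaches $(x^\circ(t),0)$ exponentially fast.
\end{compactenum}
\end{theorem}

For $H=G$, the two conditions differ only by the boundary of the cone.

\begin{corollary}\label{price}
A path none of whose capacities tends to zero has risk at most $(n-1)w^*$. For every even $n\ge6$ and every $\epsilon>0$, there are a network, a periodic illumination and a non-empty open set of starts for which the safest path dies and all surviving paths have risk at least $(n/4-\epsilon)w^*$.
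\end{corollary}

Several ingredients come from earlier work. Logarithms of capacities summed along paths, and lower bounds on cut capacities, are standard for the Physarum dynamics~\cite{MO,BMV}. Lemma~\ref{oneway} is a two-path version of a theorem of Wagner~\cite{Wagner}. The rescaling in Subsection~\ref{sec:conv} is a fluid limit as used for queueing networks~\cite{Dai}, and the contraction in Subsection~\ref{sec:orbit} is that of Kaczmarz's projection method~\cite{Kaczmarz}.

Section~\ref{sec:back} describes the background. Sections~\ref{sec:pos} to~\ref{sec:surv} contain the proofs, and Section~\ref{sec:open} lists open problems.

\section{Background}\label{sec:back}

\subsection{Constant Light}

The maze experiment~\cite{NYT} led to the model~\cite{TKN}, which is \eqref{dyn} with $a_e=1$. Miyaji and Ohnishi~\cite{MO} proved convergence to the shortest path for planar graphs with both terminals on one face. Bonifaci, Mehlhorn and Varma~\cite{BMV} proved it for all graphs, and computed decay rates for the case that the flow directions stabilize. So the topology of the network places no restriction on convergence under constant light.

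Edge-dependent decay rates were proposed in~\cite{NIU} to explain the paths that the mold forms on a partly lit plate. Karrenbauer, Kolev and Mehlhorn~\cite{KKM} substitute $y_e=a_ex_e$. This turns \eqref{dyn} into the non-uniform dynamics $\dot y_e=a_e(|q_e|-y_e)$ with costs $a_ec_e$, and Theorem~\ref{known} follows from their analysis of that dynamics. They also let the reactivity $a_e$ depend on time, with the costs held fixed. This does not describe changing light. For non-constant $a_e$, the substitution produces time-dependent costs and an extra term $(\dot a_e/a_e)y_e$. The dynamics \eqref{dyn} then has no fixed points in general, and the Lyapunov function of~\cite{KKM} need not decrease.

\subsection{Changing Environments}

Periodic illumination has been studied, together with noise, for two competing paths~\cite{MAN,FMM}. We know of no earlier result for general networks. Adaptive flow networks are known to keep loops when the sources and sinks fluctuate~\cite{Corson,KSM}. In \eqref{dyn}, there is one source and one sink, and the demand never changes. In ecology, it is a classical observation that fluctuations can let more species coexist than an equilibrium allows~\cite{Levins}. Theorem~\ref{surv} is a result of this type for edges. The responsible nonlinearity is the absolute value in \eqref{dyn}: an edge is reinforced by flow in either direction.

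\subsection{Paths That Cross Every Bond Once}

Ford and Fulkerson~\cite{FF} showed that if $G^+$ is planar, some path meets every bond exactly once. They noted that this fails for $G^+=K_{3,3}$. Wagner~\cite{Wagner} extended their theorem to graphs with no $K_{3,3}$ minor containing $e_0$. Both papers use these paths to compute maximum flows. We use them because the current on such a path never changes direction.

\section{The Proof of Theorem~\ref{pos}}\label{sec:pos}

\subsection{Preliminaries}

Orient the edges arbitrarily. Let $p$ be the node potentials of $q$, with $p_{s_1}=0$, and let $\Delta_e=c_eq_e/x_e$ be the potential drop on $e$. The number $E=p_{s_0}$ is the effective resistance, and also the energy of $q$. With $u_e=\ln x_e$ and $\lambda_e=|\Delta_e|/c_e$, the dynamics becomes
\begin{equation}\label{log}
\dot u=\lambda(u)-a(t).
\end{equation}
Integration gives
\begin{equation}\label{int}
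c_eu_e(T)=\int_0^T|\Delta_e|\,dt-w_eT+o(T).
\end{equation}

A \emph{separating forest} is a spanning forest with two trees, one containing $s_0$ and the other $s_1$. The \emph{weight} of a forest or tree is the product of its conductances $x_e/c_e$. We use the following standard facts; see~\cite{Bollobas}.
\begin{compactenum}[(i)]
\item A flow induced by potentials is acyclic. Hence $q$ is a convex combination of unit flows along paths, $|q_e|\le1$, $0\le p_v\le E$, and $|\Delta_e|\le E$.
\item $E$ is non-increasing in every $x_e$. Multiplying $x$ by $\theta>0$ leaves $q$ unchanged and divides $p$, $E$ and $\lambda$ by $\theta$.
\item (Kirchhoff) The potential $p_v$ is the total weight of the separating forests that join $v$ to $s_0$, divided by the total weight of the spanning trees.
\end{compactenum}

If a subgraph $H$ contains a path, a superscript $H$ refers to the unit electrical flow in $H$ with the same capacities. The next lemma says that much thinner edges hardly affect the potential drops. It makes no assumption on the ratios of the capacities inside $H$.

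\begin{lemma}\label{thin}
For $e\in H$, we have $|\Delta_e-\Delta_e^H|\le E\,\dfrac{c_e}{x_e}\displaystyle\sum_{g\notin H}\frac{x_g}{c_g}$.
\end{lemma}
\begin{proof}
The flow $q|_H-q^H$ is induced by the potentials $p-p^H$ and so is acyclic. Its total supply is at most $\sum_{g\notin H}|q_g|\le E\sum_{g\notin H}x_g/c_g$. This bounds its value on $e$. Now multiply by $c_e/x_e$.
\end{proof}

\subsection{Existence}

\begin{lemma}\label{bounds}
The following holds for every network, illumination and start.
\begin{compactenum}[(a)]
\item The dynamics has a unique solution $x(t)>0$ on $[0,\infty)$. Both $x(t)$ and $E(t)$ are bounded above.
\item There is $\kappa>0$ such that at every time the edges with $x_e\ge\kappa$ contain a path.
\item $\limsup_{T}\frac1T\int_0^TE\,dt\le w^*$.
\item If the solution converges to a path $P$, then $q$ tends to the unit flow along $P$ and $\frac1T\int_0^TE\,dt\to w(P)=w^*$.
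\end{compactenum}
\end{lemma}
\begin{proof}
The right-hand side of \eqref{dyn} is measurable in $t$ and locally Lipschitz in $x>0$. By (i),
\[
x_e(0)\ee^{-a_{\max}t}\le x_e(t)\le\max(x_e(0),1/a_{\min}).
\]
Hence there is a unique global absolutely continuous solution. Every bond carries a total current of at least one, so its capacity $X$ satisfies $\dot X\ge1-a_{\max}X$ and stays bounded away from zero. For small $\kappa$, the edges with $x_e\ge\kappa$ therefore meet every bond, and so they contain a path. By (ii), $E\le c(G)/\kappa$. This proves (a) and (b).

For (c), sum \eqref{int} over a safest path $P$ and use $\sum_{e\in P}|\Delta_e|\ge E$. In (d), we have $|q_e|\le Ex_e/c_e\to0$ for $e\notin P$, which gives the limit of $q$. It follows that $u_e$ is bounded for $e\in P$, and that $\sum_{e\in P}|\Delta_e|=E$ for large $t$. Sum \eqref{int} over $P$ and compare with (c).
\end{proof}

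\subsection{One-Way Paths}

A path $P$ of $H$ is \emph{one-way in $H$} if no path of $H$ traverses an edge of $P$ in the opposite direction. An edge of $H$ is \emph{idle in $H$} if it lies on no path of $H$. By (i), for all capacities,
\begin{equation}\label{ow}
\sum_{e\in P}|\Delta^H_e|=E^H\ \text{ if $P$ is one-way},\qquad \Delta_e^H=0\ \text{ if $e$ is idle}.
\end{equation}

The existence of one such path in an untwisted network is essentially Wagner's theorem~\cite{Wagner}. We need two, and so we give a proof. It rests on a theorem of Tutte~\cite{Tutte}: in a simple $3$-connected graph, every edge lies on at least two induced cycles whose node sets can be deleted without disconnecting the graph.

\begin{lemma}\label{oneway}
An untwisted graph $H$ with $k$ paths has at least $\min(k,2)$ one-way paths.
\end{lemma}
\begin{proof}
We use induction on the number of edges. Delete idle edges and isolated nodes. The claim is clear if at most two edges remain. So assume that there are at least three. Every edge lies on a cycle with $e_0$, and hence $H^+$ is $2$-connected.

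Suppose first that a set $H_1\subsetneq H$ of at least two edges shares exactly two nodes $v,v'$ with the other edges of $H^+$. Regard $v,v'$ as the terminals of $H_1$. Let $H_2$ arise from $H$ by replacing $H_1$ with one edge $f=vv'$. The paths of $H$ are the paths of $H_2$ with $f$, where it occurs, replaced by a $v$-$v'$ path of $H_1$. As no edge is idle, $v$ and $v'$ are joined inside $H_1$, and they are also joined outside $H_1$ through $e_0$. Hence $H_2$ and $H_1$ are untwisted, and the induction hypothesis applies to both. Substituting a one-way path of $H_1$ into a one-way path of $H_2$ gives a one-way path of $H$. If $k\ge2$, then either $H_2$ has two paths, or its only path uses $f$ and $H_1$ has two. In both cases we obtain two one-way paths.

Now suppose that there is no such set $H_1$. Then $H^+$ is simple: two parallel edges of $H$ would form such a set, and so would $H\setminus\{g\}$ for an edge $g$ parallel to $e_0$. Also $H^+$ is $3$-connected. Otherwise, delete a separating pair of nodes, choose a component not incident to $e_0$, and let $H_1$ consist of the edges incident to it. By Tutte's theorem, it suffices to show that $P=C\setminus\{e_0\}$ is one-way for every induced non-separating cycle $C$ through $e_0$.

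Assume that $P$ traverses an edge from $v$ to $v'$ and another path traverses it from $v'$ to $v$. That path contains disjoint subpaths from $s_0$ to $v'$ and from $v$ to $s_1$. Their ends alternate on $C$. Cut the two subpaths at the nodes of $C$, place these nodes on a circle in their cyclic order, and draw each piece as a straight segment. The two resulting curves must meet, and they share no node. So there are two disjoint pieces $R_1,R_2$ whose four ends alternate on $C$. Neither is an edge of $C$, and $C$ has no chords, so both have inner nodes. As $C$ is non-separating, the interiors of $R_1$ and $R_2$ are joined by a path avoiding $C$. Let $R$ be a shortest one. Then $C\cup R_1\cup R_2\cup R$ is a subdivision of $K_{3,3}$ through $e_0$, a contradiction.
\end{proof}

\subsection{Convergence}\label{sec:conv}

We prove part (b) of Theorem~\ref{pos}, which implies part (a). Let $T_k\to\infty$. By Lemma~\ref{bounds}, $E$ and $\dot u$ are bounded. By the Arzel\`a--Ascoli theorem, we may pass to a subsequence for which the limits
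\[
U_e(\sigma)=\lim_k\frac{u_e(\sigma T_k)}{T_k},\qquad Z(\sigma)=\lim_k\frac1{T_k}\int_0^{\sigma T_k}E\,dt
\]
exist uniformly for $\sigma\in[0,1]$. They are Lipschitz, with $U(0)=0$ and $U\le0$. Let $M=\max_{e\notin P^*}U_e$. Since the sequence was arbitrary, it suffices to show that $M(1)=-\gamma$.

Call $\sigma\in(0,1)$ \emph{regular} if $Z$, $M$ and all $U_e$ are differentiable at $\sigma$. Almost every $\sigma$ is regular. By \eqref{int},
\begin{equation}\label{fluid}
c_eU_e(\sigma)+w_e\sigma=\lim_k\frac1{T_k}\int_0^{\sigma T_k}|\Delta_e|\,dt .
\end{equation}
Therefore every path $P$ satisfies, at every regular point,
\begin{equation}\label{ineq}
\sum_{e\in P}c_eU_e'+w(P)\ge Z'.
\end{equation}

\begin{lemma}\label{level}
Let $\sigma$ be regular, let $h\le0$, and let $H=\{e:U_e(\sigma)\ge h\}$. Then $H$ contains a path. Equality holds in \eqref{ineq} at $\sigma$ for every one-way path of $H$, and $U_e'(\sigma)=-\bar a_e$ for every idle edge of $H$.
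\end{lemma}
\begin{proof}
By Lemma~\ref{bounds}(b), some path has all capacities at least $\kappa$ at infinitely many of the times $\sigma T_k$. This path lies in $H$.

On a small interval $I$ around $\sigma$, the values of $U$ on $H$ exceed its values outside $H$ by a fixed positive amount. So $x_g/x_e\to0$ for $e\in H$ and $g\notin H$, uniformly for $t\in T_kI$. By Lemma~\ref{thin}, $\Delta_e-\Delta_e^H\to0$ for $e\in H$, and hence $E-E^H\to0$, with the same uniformity. Insert \eqref{ow} into the increments of \eqref{fluid} over subintervals of $I$, and differentiate.
\end{proof}

We apply the lemma twice. Note that subgraphs of $G$ are untwisted.

First take $h=0$. For $e\in H$, the function $U_e$ has a maximum at $\sigma$, so $U_e'(\sigma)=0$. By Lemma~\ref{oneway}, $H$ has a one-way path $P$. Thus $Z'(\sigma)=w(P)\ge w^*$. Now \eqref{ineq} for $P^*$ shows that $\sum_{e\in P^*}c_eU_e$ is non-decreasing. It starts at zero and its terms are non-positive. Hence $U_e\equiv0$ for all $e\in P^*$. Using \eqref{ineq} again, we get $Z'=w^*$ at all regular points.

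Next take $h=M(\sigma)$. Then $H$ consists of $P^*$ and the edges outside $P^*$ that attain the maximum $M(\sigma)$. For these edges, $M-U_e$ has a minimum at $\sigma$, so $U_e'(\sigma)=M'(\sigma)$. If $P^*$ is the only path of $H$, they are idle and $M'(\sigma)=-\bar a_e\le-\gamma$. Otherwise, Lemma~\ref{oneway} provides a one-way path $P\ne P^*$, and
\[
c(P\setminus P^*)\,M'(\sigma)+w(P)=w^* .
\]
Again $M'(\sigma)\le-\gamma$. Integration gives $M(1)\le-\gamma$.

Conversely, \eqref{fluid} gives $M(1)\ge-\bar a_e$ for every $e\notin P^*$. Integrating \eqref{ineq} gives $c(P\setminus P^*)M(1)+w(P)\ge w^*$ for every $P\ne P^*$. Thus $M(1)\ge-\gamma$, and Theorem~\ref{pos} is proved. \qed

\section{The Proof of Theorem~\ref{neg}}\label{sec:neg}

A solution that converges to a path can afford only little backward flow on the other paths of almost the same risk. We construct light pulses that force more backward flow than this, whatever the start.

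\subsection{The Twisted Ladder}

The \emph{twisted ladder} $L_k$ has the layers $\{s_0\},V_1,\dots,V_k,\{s_1\}$ with $|V_j|=2$, and all edges between consecutive layers, oriented towards $s_1$. The four edges at the terminals are \emph{outer} and the others are \emph{inner}. A bond is \emph{transversal} if each of its sides contains one node of every $V_j$. Note that $L_2^+=K_{3,3}$.

In this section we use $L_2$, with $V_1=\{1,2\}$ and $V_2=\{3,4\}$. Inner edges have length $1$ and outer edges have length $1/20$. For $v\in\{1,2,3,4\}$, let $o_v$ be the capacity of the outer edge at $v$, and let $i_v$ be the total capacity of the two inner edges at $v$. Define
\[
\psi_v=\ln(o_v/i_v),\qquad\Psi(u)=\sum_v|\psi_v| .
\]
The function $\Psi$ is $8$-Lipschitz for the maximum norm. It does not change when a multiple of $\one$ is added to $u$. We show that uniform light makes $\Psi$ small, and that a pulse reverses an edge when $\Psi$ is small.

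\begin{lemma}\label{drift}
If $\Psi(u)\ge4$, the one-sided derivative of $\Psi$ at $u$ in direction $\lambda(u)$ is at most $-E/4$.
\end{lemma}
\begin{proof}
Let $\lambda_v^o$ be the value of $\lambda$ on the outer edge at $v$. Let $\lambda_v^i\in[0,E]$ be its capacity-weighted average on the inner edges at $v$. The derivative of $\psi_v$ is $\lambda^o_v-\lambda_v^i\ge-E$. Flow conservation gives
\begin{equation}\label{cons}
o_v\lambda_v^o\le i_v\lambda_v^i ,
\end{equation}
so this derivative is non-positive if $\psi_v\ge0$. Hence the derivative of every $|\psi_v|$ is at most $E$.

Suppose that the outer edge at some $v$ has a drop of at least $E/4$. Then $\lambda_v^o\ge5E$, and $\psi_v<0$ by \eqref{cons}. The derivative of $|\psi_v|$ is at most $-4E$, and that of $\Psi$ is at most $-E$.

Otherwise, every inner edge has a forward drop of at least $E/2$. Then \eqref{cons} is an equality, and the derivative of $\psi_v$ is $\lambda^i_v(\ee^{-\psi_v}-1)$. So no $|\psi_v|$ increases. One of them is at least $1$, and it decreases at rate at least $(1-1/\ee)E/2\ge E/4$.
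\end{proof}

\begin{lemma}\label{reverse}
There is an absolute constant $K\ge1$ with the following property. If $\Psi(u)\le4$, there are a transversal bond $B$ and an inner edge $g$ such that $\Delta_g\le-E/3$ in every state $u-k\one_B-h\one+z$ with $k\ge K$, $h\in\R$ and $\|z\|_\infty\le1$.
\end{lemma}
\begin{proof}
A separating forest is determined by the first edge on the way from each $v$ to its terminal. So in the state $u$, the total weight of the separating forests is at most $\prod_v(20o_v+i_v)=O(i_1i_2i_3i_4)$. By symmetry, assume that $13$ is an inner edge of largest capacity. Let
\[
F=\begin{cases}
\{s_01,\,13,\,24,\,4s_1\}&\text{if }x_{24}\ge x_{23},\\
\{s_02,\,24,\,13,\,3s_1\}&\text{if }x_{23}>x_{24}\ge x_{14},\\
\{s_01,\,14,\,23,\,3s_1\}&\text{otherwise.}
\end{cases}
\]
In each case, the first edge from $v$ is either its outer edge or an inner edge of capacity at least $i_v/2$. Hence $F$ carries at least an absolute constant fraction of the total weight.

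The complement $B$ of $F$ is a transversal bond, and every other separating forest contains an edge of $B$. Passing to the new state multiplies the ratio of their total weight to the weight of $F$ by at most $\ee^{8-k}$. For large $K$, the forest $F$ then carries at least $2/3$ of the weight. It joins a node $v\in V_1$ to $s_1$ and a node $v'\in V_2$ to $s_0$. By (iii), $p_v\le E/3$ and $p_{v'}\ge2E/3$. Take $g=vv'$.
\end{proof}

\subsection{The Illumination}

We use two small constants $\tau\le1/8$ and $\beta\le2^{-10}$. They are fixed below, first $\tau$ and then $\beta$. Let $B_1,\dots,B_4$ be the transversal bonds of $L_2$. We define an illumination $a^0$ of $L_2$ with period $2$. Its base value is $1$ on all edges. Each period consists of a \emph{quiet phase} of length $2-8\tau\ge1$ and then a \emph{burst} of eight pulses of length $\tau$. Pulse $2j-1$ adds $2K/\tau$ on $B_j$, and pulse $2j$ adds $2K/\tau$ on the complement of $B_j$. Every edge has mean $1+4K\ge5$.

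A twisted network $G$ has a subgraph $H$ consisting of a subdivision of $L_2$ and two possibly empty \emph{leads}, which connect its ends to $s_0$ and $s_1$. We call the subdivided edges of $L_2$ \emph{strands}, and we orient $H$ towards $s_1$. Lengths and light are chosen as follows.
\begin{compactitem}
\item The length of an edge $g$ of $L_2$ is divided equally among the edges of its strand. They all receive the illumination $a_g^0$, increased by $\beta$ if $g\in\{14,23,24\}$.
\item The edges of the leads have length $1$ and illumination $1$.
\item Let $W$ be the risk of the forward path through the strand $13$. The edges outside $H$ have length $1$ and illumination $W+3$.
\end{compactitem}
That path is the unique safest path, so $w^*=W$. The other three forward paths of $H$ have risk $w^*+\beta$. We require $\beta\le\frac12\min_ec_e$.

\subsection{Non-Convergence}

Assume that some solution converges to a path. By Lemma~\ref{bounds}(d), the mean of $E$ is $w^*$. Write $\Delta_e^-=\max(0,-\Delta_e)$. On each of the four forward paths $P$, we have $\sum_{e\in P}|\Delta_e|=E+2\sum_{e\in P}\Delta_e^-$. So \eqref{int} gives
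\[
\sum_{e\in P}c_eu_e(T)\ge-\beta T+2\int_0^T\sum_{e\in P}\Delta_e^-\,dt-o(T).
\]
Since $u$ is bounded above, this has two consequences. The first is
\begin{equation}\label{budget}
\limsup_T\frac1T\int_0^T\sum_{e\in H}\Delta_e^-\,dt\le2\beta .
\end{equation}
The second is $\liminf_tu_e(t)/t\ge-\beta/c_e\ge-1/2$ for $e\in H$, so that $x_e(t)\ge\ee^{-t}$ for large $t$. We will contradict \eqref{budget}.

\paragraph{Reduction to the ladder.}
For $e\notin H$, \eqref{int} and $|\Delta_e|\le E$ give $u_e(t)\le-3t+o(t)$. So the capacities and currents outside $H$ are $O(\ee^{-2t})$. Two edges $e,f$ of one strand therefore satisfy
\[
\tfrac{d}{dt}(x_e-x_f)=-a_e(t)(x_e-x_f)+O(\ee^{-2t}).
\]
As $a_e$ is periodic with mean at least $5$, we get $x_e-x_f=O(\ee^{-2t})$. Hence $x_e/x_f\to1$.

Choose one edge from each strand, and let $\hat u(t)$ be the state of $L_2$ formed by their log-capacities. Hats refer to the unit flow in $L_2$ in this state. By Lemma~\ref{thin}, deleting the edges outside $H$ changes the drops by $o(1)$. In $H$, the strand $g$ acts as one resistor of value $(1+o(1))c_g/\hat x_g$, and its drop is divided asymptotically equally among its edges. By (iii), changing all resistances by factors $1+o(1)$ changes all potentials by such factors. Since $E$ is bounded, $\hat\Delta_g$ equals the total drop on the strand $g$ up to $o(1)$, and
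\begin{equation}\label{reduced}
\tfrac{d}{dt}\hat u=\hat\lambda(\hat u)-a^0(t)+r(t),\qquad\|r(t)\|_\infty\le2\beta\ \text{ for large }t .
\end{equation}
From now on, $t$ is large.

\paragraph{Bounds on the energy.}
Since $a_e\ge1$, all capacities are eventually at most $2$. The four inner edges form a cut, so $\hat E\ge1/8$.

In a quiet phase, \eqref{reduced} shows that the capacity $X$ of every bond of $L_2$ satisfies $\dot X\ge1-2X$. Thus $X\ge2/5$ when the burst begins. As in Lemma~\ref{bounds}, $\hat E$ is then at most an absolute constant $E_0$. During the burst, no coordinate of $\hat u$ falls by more than $8K+2$. So $\hat E\le E_1:=\ee^{8K+2}E_0$ by (ii), and $\hat\lambda_g\le20E_1$ for all $g$. We fix $\tau$ such that $8\tau(20E_1+1)\le2^{-10}$. Throughout a burst that starts at time $t_0$, we then have
\begin{equation}\label{burst}
\Bigl\|\hat u(t)-\hat u(t_0)+\int_{t_0}^ta^0(s)\,ds\Bigr\|_\infty\le2^{-10}.
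\end{equation}

\paragraph{Every late burst reverses an edge.}
The integral of $a^0$ over a whole burst is a multiple of $\one$. By \eqref{burst}, a burst therefore raises $\Psi(\hat u)$ by at most $1/128$. In a quiet phase, Lemma~\ref{drift} and \eqref{reduced} give $\dot\Psi\le-1/32+16\beta\le-1/64$ at almost all times with $\Psi\ge4$. If $\Psi_j$ is the value at the start of the $j$-th burst, it follows that
\[
\Psi_{j+1}\le\max(4,\ \Psi_j-1/128).
\]
So every late burst starts with $\Psi\le4$.

Consider such a burst, and let $B$ be the bond that Lemma~\ref{reverse} provides for $\hat u(t_0)$. In the second half of the pulse on $B$, the integral in \eqref{burst} has the form $k\one_B+h\one$ with $k\ge K$. Hence an inner edge has $\hat\Delta_g\le-\hat E/3\le-1/24$ for a time $\tau/2$. This happens in every late period, so the left-hand side of \eqref{budget} is at least $\tau/96$. For $\beta<\tau/192$, this is a contradiction. \qed

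\section{Surviving Networks}\label{sec:surv}

\subsection{The Necessary Condition}

Let $\theta\in(0,E^H)$ be different from all potentials in $H$. Every component of $\{v:p^H_v>\theta\}$ has positive net outflow and so contains $s_0$. Similarly, $\{v:p^H_v<\theta\}$ is connected. The edges between the two sets therefore form a bond $B(\theta)$, and
\[
|\Delta^H|=\int_0^{E^H}\one_{B(\theta)}\,d\theta\in\cone(H).
\]
If $H$ survives, then $u$ is bounded on $H$. By \eqref{int} and Lemma~\ref{thin}, $w|_H=\lim_T\frac1T\int_0^T|\Delta^H|\,dt$. The cone is closed and convex, so Theorem~\ref{surv}(a) follows.

\subsection{The Linearized Dynamics}

We turn to part (b), and first work in $H$ alone. Norms are Euclidean. Every edge lies in a bond and hence on a path, so $q_e$ is a non-zero rational function of $x$. Call a state \emph{generic} if all $q_e\ne0$. The generic states are open and dense, and $\lambda$ is smooth on them. The Jacobian $D\lambda$ of \eqref{log} does not depend on the light.

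\begin{lemma}\label{bounded}
For every generic state $u^0$, there is $\Gamma$ with $\|\exp(sD\lambda(u^0))\|\le\Gamma$ for all $s\ge0$.
\end{lemma}
\begin{proof}
Orient the edges so that $q>0$. Let $A$ be the incidence matrix without the row of $s_1$. Let $C=\diag(c)$, $Q=\diag(q)$ and $L=A\,\diag(x_e/c_e)A^T$. The vector $Lp$ is constant, and differentiating it gives $\partial p/\partial u=-L^{-1}AQ$. Hence $CQ\,D\lambda=-QA^TL^{-1}AQ$, which is negative semidefinite. So $\exp(sD\lambda)$ does not increase the norm defined by $CQ$.
\end{proof}

For a bond $B$, let $z_B=C^{-1}\one_B$ and $\rho_B=1/\sum_{e\in B}c_e^{-1}$. From here on, $K$ is a large parameter, and implied constants do not depend on it.

\begin{lemma}\label{bondstate}
For every bond $B$, there is a generic state $u^B$ with coordinates in $[-O(1),K+O(1)]$ in which
\[
E=1+O(\ee^{-K}),\qquad\lambda=z_B+O(\ee^{-K}),\qquad D\lambda=-\rho_Bz_Bz_B^T+O(\ee^{-K}).
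\]
\end{lemma}
\begin{proof}
Put $x_e=\rho_B\ee^{v_e}$ on $B$ and $x_e=\ee^{v_e}/\epsilon$ elsewhere. If $H$ has $n'$ nodes, multiply the numerator and the denominator in (iii) by $\epsilon^{n'-2}$. Both become polynomials in $\epsilon$ and the $\ee^{v_e}$. The denominator is positive at $\epsilon=0$, because both sides of $B$ are connected. So the signed drops are analytic near $(v,\epsilon)=(0,0)$.

At $\epsilon=0$, they are the drops of the network with both sides contracted. They vanish outside $B$, and on $B$ their absolute value is $1/\sum_{f\in B}x_f/c_f$. At $v=0$, this expression equals $1$ and has the partial derivatives $-\rho_B/c_f$ for $f\in B$. Now take $\epsilon=\ee^{-K}$ and a generic state with $\|v\|\le\epsilon$. In a generic state, taking absolute values only changes the signs of the drops and of their derivatives.
\end{proof}

\subsection{A Stable Periodic Solution}\label{sec:orbit}

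We choose a closed curve $u^\circ(t)$ and define the light by $a=\lambda(u^\circ)-\dot u^\circ$. The curve then solves \eqref{log}. It will rest at each bond state long enough to remove the component of a perturbation along $z_B$.

\paragraph{The curve.}
Fix a generic state $u^0$ and an order of the bonds. Let $\Pi_B$ be the orthogonal projection onto $z_B^\perp$, and let $\Pi$ be the composition of the $\Pi_B$ in this order. A vector whose norm is preserved by $\Pi$ is orthogonal to every $z_B$. The $z_B$ span $\R^H$, so $\|\Pi\|<1$. Fix $N$ with $\Gamma\|\Pi\|^N<1/4$. Let $B_1,\dots,B_J$ be the list of all bonds, repeated $N$ times. The curve starts at $u^0$ and depends on positive parameters $\eta$ and $\tau_B$.
\begin{compactenum}[1.]
\item For $j=1,\dots,J$, it moves linearly in time $\eta$ to $u^{B_j}-2jK\one$ (a \emph{flash}), and stays there for the time $\ee^{-2jK}\tau_{B_j}$ (a \emph{rest}).
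\item A last flash leads to $u^0-2(J+1)K\one$.
\item It returns to $u^0$ along $u^0-h(t)\one$, where $\dot h=-\nu\ee^h$ and $\nu=\frac12\min_e\lambda_e(u^0)$ (the \emph{climb}).
\end{compactenum}
For large $K$, every coordinate decreases in every flash. In a rest, $a=\lambda>0$. In the climb, $a=\ee^h(\lambda(u^0)-\nu\one)>0$ by (ii). So $a$ is bounded and bounded away from zero.

Given $K$, we choose $\eta$ so small that two conditions hold. First, the flashes contribute at most $1$ to $\int E\,dt$. Second, a flash changes the difference of two nearby solutions by at most $1/K$ times its norm. This is possible by Gronwall's inequality, because $\lambda$ is Lipschitz near the flash segments, which do not depend on $\eta$.

\paragraph{The risks.}
In the climb, $\int\ee^h\,dt=2(J+1)K/\nu=O(K)$. Since the curve is closed, the integrals over one period satisfy
\[
\int Ca\,dt=\int|\Delta|\,dt=N\sum_B\tau_B\bigl(\one_B+O(\ee^{-K})\bigr)+O(K),
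\]
where the error terms do not depend on the $\tau_B$. The vectors $\one_B+O(\ee^{-K})$ are the columns of a matrix with a bounded right inverse. We can therefore make the integral exactly $K^2w|_H$ by a choice with $N\tau_B=K^2y_B+O(K)$. These values are positive for large $K$. With $Y=\sum_By_B$, we also get $\int E\,dt=K^2Y+O(K)$.

\paragraph{Stability.}
By (ii), the flow map of a rest has the derivative $\exp(\tau_BD\lambda(u^B))$. We have $\tau_B\to\infty$ and $\tau_B\ee^{-K}\to0$ as $K\to\infty$. Moreover $\|\exp(S+S')-\exp S\|\le\ee^{\|S'\|}-1$ for symmetric negative semidefinite $S$. By Lemma~\ref{bondstate}, the derivative therefore tends to $\Pi_B$.

The flow map of the climb has the derivative $\exp(sD\lambda(u^0))$ for some $s\ge0$, whose norm is at most $\Gamma$. The number of flashes is fixed. So near $u^0$, the period map has a Lipschitz constant of at most $\Gamma\|\Pi\|^N+o(1)$. For large $K$, this is less than $1/2$.

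\paragraph{Normalization.}
Let $T$ be the period and $\theta=T/K^2$. By (ii), replacing $x(t)$ by $x(\theta t)/\theta$ and $a(t)$ by $\theta a(\theta t)$ maps solutions to solutions. It preserves the contraction. The risks are now exactly $w|_H$, and the mean of $E$ on the periodic solution is $Y+O(1/K)$. Fix $K$ so large that this mean is smaller than $w_e$ for every $e\notin H$.

\paragraph{The edges outside $H$.}
Give them the constant illumination $w_e/c_e$. By (i) and (ii), they satisfy
\begin{equation}\label{outside}
c_e\dot u_e\le E^H-w_e .
\end{equation}
At the start of the $j$-th period, let $d_j=\|u|_H-u^\circ\|$, and let $\xi_j$ be the largest capacity outside $H$. While $u|_H$ stays near $u^\circ$, \eqref{outside} keeps these capacities in $O(\xi_j)$ throughout the period. By Lemma~\ref{thin}, $u|_H$ then obeys the dynamics on $H$ up to an error $O(\xi_j)$. If $d_j$ and $\xi_j$ are small, Gronwall's inequality and \eqref{outside} give
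\[
d_{j+1}\le d_j/2+O(\xi_j),\qquad\xi_{j+1}\le\vartheta\,\xi_j
\]
with a constant $\vartheta<1$. For small $d_0$ and $\xi_0$, both sequences stay small and decay geometrically. This proves Theorem~\ref{surv}. \qed

\subsection{The Risk of the Survivors}

\begin{lemma}\label{span}
For $k\ge2$, the bonds of $L_k$ span $\R^{L_k}$.
\end{lemma}
\begin{proof}
Write $\chi(S)$ for the incidence vector of the cut defined by a node set $S$. Let $vv'$ be an inner edge with $v\in V_j$ and $v'\in V_{j+1}$. Let $S$ consist of the layers before $V_j$ and the other node of $V_j$. The four cuts in
\[
\chi(S\cup\{v\})+\chi(S\cup\{v'\})-\chi(S)-\chi(S\cup\{v,v'\})=2\cdot\one_{\{vv'\}}
\]
are bonds. So the span contains the unit vectors of all inner edges. Each outer edge is the only outer edge of some bond: for $s_0v$, take the side formed by $s_0$ and the other node of $V_1$, and argue symmetrically at $s_1$.
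\end{proof}

\begin{proof}[Proof of Corollary~\ref{price}]
By \eqref{int}, (i) and Lemma~\ref{bounds}(c), we have $c_eu_e(T)\le(w^*-w_e)T+o(T)$. So every edge with $w_e>w^*$ dies, which gives the upper bound.

For the lower bound, let $n=2k+2$, $H=L_k$ and $G=H^+$. Give each of the $2^k$ transversal bonds the coefficient $y_B=2^{-k}$, and give all other bonds tiny positive coefficients. Every edge of $H$ lies in half of the transversal bonds, so $w_e\ge1/2$. Every path of $H$ has at least $k+1$ edges, and hence risk at least $n/4$. The sum $Y$ is arbitrarily close to $1$. Give the edge $e_0$ a risk slightly above $Y$. It is then the safest path, and Theorem~\ref{surv}(b) applies by Lemma~\ref{span}.
\end{proof}

In this example, the flow itself is exposed to little light. The momentary exposure is $\sum_ec_ea_e|q_e|=E-\sum_ec_e|q_e|\dot u_e$. The curve $u^\circ$ has length $O(K)$, so the exposure has mean $Y+O(1/K)$, which is less than $w^*$ for large $K$. Every surviving path is bad on average, but the flow moves between them as the light moves. By Theorem~\ref{pos}, this cannot go on forever in an untwisted network with a unique safest path.

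\section{Open Problems}\label{sec:open}

The illuminations in Theorems~\ref{neg} and~\ref{surv} have a very large ratio $a_{\max}/a_{\min}$. What is the smallest ratio for which convergence to the safest path can fail? Can it fail when the edges are lit independently at random?

Theorem~\ref{surv} leaves the boundary of $\cone(H)$ undecided, and its condition on the edges outside $H$ is only sufficient. What is the exact set of risk vectors for which a given $H$ can survive stably?

Corollary~\ref{price} determines the worst case up to a constant factor. Is $n/4$ the correct value for the best surviving path?

Theorem~\ref{known} holds for the weighted basis pursuit problem with a general constraint matrix~\cite{KKM}. For which matrices and right-hand sides does Theorem~\ref{pos}(a) hold?

\end{document}
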